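\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ts}{\theta^{\star}}

\title{A short proof of asymptotic normality for discrete Stein estimators\\
with unknown truncation domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Fischer's theorem that the Stein estimator of a
truncated discrete distribution has the same normal limit whether the
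truncation points are known or estimated. The estimator is viewed as a
function of the observed frequencies. Near the true probabilities all
frequencies are positive, so the estimated truncation points are constant
there. One application of the implicit function theorem then gives existence,
consistency and, with the central limit theorem, the limit law. The original
hypotheses on second derivatives, factorization and global identification are
not needed, and the proof applies unchanged to every finite domain in $\Z^d$.
\end{abstract}

\noindent{\bf Keywords:} asymptotic normality; implicit function theorem;
Stein's method; truncated distributions

\section{Introduction}

Truncating a discrete distribution usually leaves a normalizing constant for
which the likelihood equations have no explicit solution. Stein's Method of
Moments, due to Ebner, Fischer, Gaunt, Picker and Swan \cite{ebner}, avoids
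this constant. One takes an operator $\mathcal{A}_{\theta}$ that does not
involve it and satisfies $\E[\mathcal{A}_{\theta}f(X)]=0$ under the model, and
solves the sample version of this identity for $\theta$. Fischer
\cite{fischer} developed the method for distributions on $\Z^d$. For a support
$\{a,\ldots,b\}$, the test functions $f=f_a^b$ have to meet boundary
conditions and so depend on $a$ and $b$. If these are unknown, they are
replaced by the sample minimum $\hat{a}_n$ and maximum $\hat{b}_n$, which
leads to the equation
\begin{align} \label{eq_stein}
  \frac{1}{n}\sum_{i=1}^n \mathcal{A}_{\theta}f_{\hat{a}_n}^{\hat{b}_n}(X_i)=0.
\end{align}
The main theoretical result of that paper, \cite[Theorem 4.4]{fischer}, says
that the resulting estimator is asymptotically normal with the same covariance
as for known $a$ and $b$.

In this note, we prove that theorem in a few lines and under weaker
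hypotheses. The left-hand side of \eqref{eq_stein} depends on the sample only
through the vector of relative frequencies. As long as all of them are
positive, $\hat{a}_n$ and $\hat{b}_n$ do not move, and the dependence is
linear. The true probability vector lies in this open set, so the implicit
function theorem applies directly to \eqref{eq_stein}, estimated endpoints
included. The tools are classical. Expanding an estimator as a function of
cell frequencies is the standard approach to maximum likelihood in multinomial
models, see Birch \cite{birch} and Cox \cite{cox}. The delta method for
implicitly defined statistics is treated by Benichou and Gail \cite{benichou}.
The implicit function theorem also appears in \cite{ebner,fischer}, where it
is applied to a matrix of sample moments. Our contribution is only to notice
that, with the frequencies as the variable, the endpoints need no argument of
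their own.

Let us compare this with the two closest arguments. The first is the proof in
\cite{fischer}, the only earlier one of which we are aware. It starts with a
lemma on the rate of convergence of $\hat{a}_n$ and $\hat{b}_n$. A separate
theorem gives existence and consistency, using a law of large numbers that is
uniform over the candidate domains. The limit law is then derived from a
second-order Taylor expansion in $\theta$ and discrete Taylor expansions in
each endpoint. The second argument would use the principle that a consistent
choice among finitely many models does not alter a limit law (see P\"otscher
\cite[Lemma 1]{poetscher}, and \cite{choirat} for discrete parameters in
general). This removes the discrete expansions. However, it is only a
reduction: one still needs the consistency of the endpoints, and then
existence, consistency and asymptotic normality for a known domain, as
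obtained in \cite{ebner} for continuous distributions. The proof below uses no
lemma on the endpoints and no result for a known domain. The event on which it
constructs the estimator already forces the endpoints to be correct. Like the
original theorem, ours concerns a finite support and a fixed true parameter.
It makes no claim about small samples, in which an endpoint of low probability
is easily missed.

Section \ref{section_estimation} fixes the notation. Section
\ref{section_unknown} contains the theorem, its proof and two examples.
Section \ref{section_multivariate} covers finite domains in $\Z^d$.

\section{Estimation} \label{section_estimation}

We work in the setting of \cite[Section 4]{fischer}. A family of distributions
on the integers, indexed by $\theta\in\Theta\subset\R^q$, is truncated to
$\{a,\ldots,b\}$ with $-\infty<a<b<\infty$. The truncated probability mass
function $p_{\theta}$ is positive on this set. A \textit{test function} is a
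function $f:\{a,\ldots,b+1\}\to\R$ with $f(a)=f(b+1)=0$. Given a real function
$\tau_{\theta}$, the Stein operator of the discrete density approach (see
\cite{ley,fischer}) is
\begin{align*}
  \mathcal{A}_{\theta}f(k)
  =f(k+1)\tau_{\theta}(k+1)\frac{p_{\theta}(k+1)}{p_{\theta}(k)}
   -f(k)\tau_{\theta}(k), \qquad a\leq k\leq b,
\end{align*}
where the first term is $0$ for $k=b$. The normalizing constant cancels, so
$a$ and $b$ enter only through $f$. If $X$ has mass function $p_{\theta}$, the
sum $\sum_k p_{\theta}(k)\mathcal{A}_{\theta}f(k)$ telescopes and both
boundary terms vanish. Hence
\begin{align} \label{eq_identity}
  \E[\mathcal{A}_{\theta}f(X)]=0.
\end{align}

For each candidate domain $\{a,\ldots,b\}$ we fix a vector $f_a^b$ of $q$ test
functions, on which $\mathcal{A}_{\theta}$ acts componentwise. Let
$X,X_1,X_2,\ldots$ be i.i.d.\ with true parameter $\ts$ and true support
$U=\{a^{\star},\ldots,b^{\star}\}$, and put $\hat{a}_n=\min_{i\leq n}X_i$ and
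$\hat{b}_n=\max_{i\leq n}X_i$. Any convention may be used in \eqref{eq_stein}
when $\hat{a}_n=\hat{b}_n$. A \textit{Stein estimator} is a sequence of random
vectors $\hat{\theta}_n$ that solve \eqref{eq_stein} with probability tending
to $1$. It is \textit{consistent} if $\hat{\theta}_n\to\ts$ in probability.

Besides Chebyshev's inequality, the central limit theorem and Slutsky's lemma,
we need only the implicit function theorem \cite[Theorem 2-12]{spivak}, which
we recall. Let $F(w,\theta)$ be a continuously differentiable map from an open
subset of $\R^m\times\R^q$ to $\R^q$. Suppose that $F(p,\ts)=0$ and that
$G=\partial_{\theta}F(p,\ts)$ is invertible. Then there are open sets
$W\ni p$ and $V\ni\ts$, with $W\times V$ in the domain of $F$, such that
$F(w,\cdot)$ has exactly one zero $h(w)$ in $V$ for each $w\in W$. The map $h$
is differentiable, $h(p)=\ts$, and the chain rule gives
$h'(p)=-G^{-1}\partial_wF(p,\ts)$.

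\section{Unknown truncation domain} \label{section_unknown}

We write $\psi_{\theta}=\mathcal{A}_{\theta}f_{a^{\star}}^{b^{\star}}$. Our
hypotheses involve the test functions of the true domain only.

\begin{Assumption} \label{assumption} \leavevmode
\begin{description}
\item[(a)] There is an open set $\Theta_0\subset\R^q$ with
  $\ts\in\Theta_0\subset\Theta$ on which $\theta\mapsto\psi_{\theta}(k)$ is
  continuously differentiable for each $k\in U$.
\item[(b)] The matrix
  $G=\E\big[\frac{\partial}{\partial\theta}\psi_{\theta}(X)
  \big\vert_{\theta=\ts}\big]$ is invertible.
\end{description}
\end{Assumption}

\begin{Theorem} \label{theorem_main}
Under Assumption \ref{assumption}, a consistent Stein estimator exists, and
every consistent Stein estimator satisfies
\begin{align*}
  \sqrt{n}(\hat{\theta}_n-\ts)\xrightarrow{D}N(0,\Sigma), \qquad
  \Sigma=G^{-1}\,\E\big[\psi_{\ts}(X)\psi_{\ts}(X)^{\top}\big]\,G^{-\top}.
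\end{align*}
\end{Theorem}

\begin{proof}
Let $p,\hat{p}_n\in\R^U$ be the vectors with entries $p(k)=p_{\ts}(k)>0$ and
$\hat{p}_n(k)=\frac{1}{n}\sum_{i=1}^n\ind\{X_i=k\}$. Since $n\hat{p}_n(k)$ is
binomial,
\begin{align} \label{eq_freq}
  \E\Vert\hat{p}_n-p\Vert^2=\frac{1}{n}\sum_{k\in U}p(k)(1-p(k))\leq\frac{1}{n}.
\end{align}
The function
\begin{align*}
  F(w,\theta)=\sum_{k\in U}w(k)\psi_{\theta}(k), \qquad
  w\in(0,\infty)^U,\quad\theta\in\Theta_0,
\end{align*}
is continuously differentiable, with $F(p,\ts)=0$ by \eqref{eq_identity} and
$\partial_{\theta}F(p,\ts)=G$. Take $W\subset(0,\infty)^U$, $V$ and $h$ from
the implicit function theorem. Linearity in $w$ gives
$\partial_wF(p,\ts)(w-p)=F(w,\ts)$, and therefore
\begin{align} \label{eq_expansion}
  h(w)=\ts-G^{-1}F(w,\ts)+o(\Vert w-p\Vert), \qquad w\to p.
\end{align}

By \eqref{eq_freq}, the event $\{\hat{p}_n\in W\}$ has probability tending to
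$1$. On this event every point of $U$ has been observed, so
$\hat{a}_n=a^{\star}$, $\hat{b}_n=b^{\star}$, and \eqref{eq_stein} reads
$F(\hat{p}_n,\theta)=0$. As $h$ is continuous, $h(\hat{p}_n)$, extended by a
constant off the event, is a consistent Stein estimator. Any consistent Stein
estimator $\hat{\theta}_n$ is, with probability tending to $1$, a zero of
$F(\hat{p}_n,\cdot)$ in $V$, and hence equal to $h(\hat{p}_n)$. Since
$\sqrt{n}\Vert\hat{p}_n-p\Vert$ is bounded in probability by \eqref{eq_freq},
putting $w=\hat{p}_n$ in \eqref{eq_expansion} yields
\begin{align*}
  \sqrt{n}(\hat{\theta}_n-\ts)
  =-G^{-1}\frac{1}{\sqrt{n}}\sum_{i=1}^n\psi_{\ts}(X_i)+o_{\mathbb{P}}(1).
\end{align*}
The summands are i.i.d., bounded and centered, so the central limit theorem
and Slutsky's lemma finish the proof.
\end{proof}

On $\{\hat{p}_n\in W\}$ the estimating equation for a known domain is also
$F(\hat{p}_n,\theta)=0$. Consistent estimators for the known and the unknown
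domain thus coincide with probability tending to $1$, and $\Sigma$ is the
asymptotic covariance of both. Note also that if \eqref{eq_stein} has at most
one solution with probability tending to $1$, then every Stein estimator
equals $h(\hat{p}_n)$ with probability tending to $1$, so consistency is
automatic.

\begin{Remark}
Let us check that Theorem \ref{theorem_main} contains
\cite[Theorem 4.4]{fischer} as well as the existence result
\cite[Theorem 4.3]{fischer}. Assumption 4.2(b) of that paper requires a
factorization $\mathcal{A}_{\theta}f_a^b(k)=M_a^b(k)g(\theta)$, with $g$
continuously differentiable and $\E[M(X)]g'(\ts)$ invertible, where
$M=M_{a^{\star}}^{b^{\star}}$. The latter matrix is $G$, so Assumption
\ref{assumption} holds. (That $\ts$ is an interior point of $\Theta$ is tacit
in \cite{fischer}, where the implicit function theorem is applied at $\ts$.)
The covariance matrices agree, the outer product being written as a square
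there.

The estimator constructed in \cite{fischer} is $\tilde{h}(M_n)$, where
$M_n=\frac{1}{n}\sum_{i}M_{\hat{a}_n}^{\hat{b}_n}(X_i)$ and $\tilde{h}$ is a
continuous map, defined near $\E[M(X)]$, with $\tilde{h}(\E[M(X)])=\ts$ and
$Ng(\tilde{h}(N))=0$ for all $N$ in its domain. On $\{\hat{p}_n\in W\}$ we
have $M_n=\sum_k\hat{p}_n(k)M(k)$, so $M_n\to\E[M(X)]$ in probability by
\eqref{eq_freq}. Hence $\tilde{h}(M_n)$ is a consistent Stein estimator, and
Theorem \ref{theorem_main} applies to it.

Our proof does not use the factorization. Nor does it use the two further
conditions of \cite{fischer} that $\E[\psi_{\theta}(X)]$ vanishes only at
$\ts$ and that the second derivatives in $\theta$ exist and are bounded on
$\Theta$.
\end{Remark}

In the first of the following examples the bound on the second derivatives
fails. The second shows that the restriction to consistent solutions cannot be
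dropped, even under all the hypotheses of \cite{fischer}.

\begin{Example}
Consider the binomial distribution with $m$ trials and success probability
$\theta\in(0,1)$, truncated to $\{a,\ldots,b\}\subset\{0,\ldots,m\}$. As in
\cite[Example 2.11]{fischer}, take $\tau_{\theta}=(1-\theta)/\theta$ and
$f_a^b(k)=k\ind\{a<k\leq b\}$. Then
\begin{align*}
  \mathcal{A}_{\theta}f_a^b(k)
  =(m-k)\ind\{k<b\}-\frac{1-\theta}{\theta}\,k\ind\{k>a\}.
\end{align*}
Whenever $\hat{a}_n<\hat{b}_n$, equation \eqref{eq_stein} has the unique
solution
\begin{align*}
  \hat{\theta}_n=\frac{\sum_iX_i\ind\{X_i>\hat{a}_n\}}
  {\sum_iX_i\ind\{X_i>\hat{a}_n\}+\sum_i(m-X_i)\ind\{X_i<\hat{b}_n\}}.
\end{align*}
Since $G=(\ts)^{-2}\,\E[X\ind\{X>a^{\star}\}]>0$, Theorem \ref{theorem_main}
shows that $\hat{\theta}_n$ is consistent and asymptotically normal. The
second derivative $-2\theta^{-3}k\ind\{k>a\}$ is unbounded on $(0,1)$, so
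\cite[Theorem 4.4]{fischer} applies only after shrinking or reparametrizing
$\Theta$.
\end{Example}

\begin{Example}
Let $U=\{0,1\}$, $\Theta=\R$, $\ts=0$ and
$p_{\theta}(1)/p_{\theta}(0)=r(\theta)$, where
$r(\theta)=1+\theta/(1+\theta^2)$. With $\tau_{\theta}=1$ and $f_0^1(1)=1$ we
get $\psi_{\theta}(0)=r(\theta)$ and $\psi_{\theta}(1)=-1$. The factorization
holds with $g=(r,1)^{\top}$, the mean $\E[\psi_{\theta}(X)]=(r(\theta)-1)/2$
vanishes only at $0$, $G=1/2$, and $r''$ is bounded. Once both values have
been observed, \eqref{eq_stein} reads $r(\theta)=\hat{p}_n(1)/\hat{p}_n(0)$.
Because $\mathbb{P}(\hat{p}_n(0)=\hat{p}_n(1))\to0$, a consistent Stein
estimator $\hat{\theta}_n$ is nonzero with probability tending to $1$. As
$r(1/\theta)=r(\theta)$, the reciprocal $1/\hat{\theta}_n$ is a Stein
estimator too, and its absolute value tends to infinity in probability.
\end{Example}

\section{Multivariate distributions} \label{section_multivariate}

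An extension to rectangles in $\Z^d$ is indicated without proof in
\cite[Section 4]{fischer}. The argument above gives it for a finite support
$U\subset\Z^d$ of any shape. Let $e_1,\ldots,e_d$ be the unit vectors. A test
function for $U$ in direction $j$ is a function $f:\Z^d\to\R$ that vanishes
outside $U\cap(U+e_j)$. For a rectangle this includes the test functions of
\cite[Section 3]{fischer}. The $j$th component of the Stein operator is
\begin{align*}
  [\mathcal{A}_{\theta}f(k)]_j
  =f(k+e_j)\tau_{\theta}^{(j)}(k+e_j)\frac{p_{\theta}(k+e_j)}{p_{\theta}(k)}
   -f(k)\tau_{\theta}^{(j)}(k), \qquad k\in U,
\end{align*}
where the first term is $0$ if $k+e_j\notin U$. The function
$u=f\tau_{\theta}^{(j)}p_{\theta}$, extended by $0$, vanishes outside
$U\cap(U+e_j)$. So for $X$ with mass function $p_{\theta}$,
\begin{align} \label{eq_identity_mult}
  \E\big[[\mathcal{A}_{\theta}f(X)]_j\big]
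  =\sum_{k\in U+e_j}u(k)-\sum_{k\in U}u(k)=0.
\end{align}

For each candidate domain $S$, fix $q$ pairs consisting of a direction $j$ and
a test function $f$ for $S$ in that direction. Collect the corresponding
functions $[\mathcal{A}_{\theta}f]_j$ in a vector
$\psi_{\theta}^S:S\to\R^q$. If the true support $U$ is known to be a
rectangle, let $\hat{U}_n$ be the smallest rectangle containing the sample.
Otherwise let $\hat{U}_n=\{X_1,\ldots,X_n\}$. Stein estimators are now defined
through the equation $\frac{1}{n}\sum_{i=1}^n\psi_{\theta}^{\hat{U}_n}(X_i)=0$.

\begin{Theorem}
If $\psi_{\theta}=\psi_{\theta}^U$ satisfies Assumption \ref{assumption}, then
the conclusions of Theorem \ref{theorem_main} hold.
\end{Theorem}

\begin{proof}
Both choices of $\hat{U}_n$ equal $U$ once every point of $U$ has been
observed. The proof of Theorem \ref{theorem_main} therefore applies, with
\eqref{eq_identity_mult} in place of \eqref{eq_identity} and $\hat{U}_n=U$ in
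place of $\hat{a}_n=a^{\star}$, $\hat{b}_n=b^{\star}$.
\end{proof}

\end{document}
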